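# Two colors suffice for quadratic space decomposition methods on meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many colors a space decomposition needs if its subspaces must have small supports but need not be coordinate subspaces. On a triangulated $d$-dimensional grid, coordinate subspaces need $d+1$ colors. We show that two colors suffice for every positive definite quadratic functional with interactions of bounded range in $\mathbf R^d$, and that the convergence rate need not suffer. Any local decomposition with $p$ colors, with or without a coarse space, can be replaced by a red–black one whose multiplicative sweep contracts at least as well. The diameters of the supports grow by a factor $O(dp^2)$. Analogous results hold on planar graphs of bounded degree, and all these matrices have Young's Property A in a locally supported basis. Both hypotheses matter. An arbitrarily small nonquadratic perturbation can restore the bound $d+1$, and on certain graphs of maximum degree $\Delta$ every quadratic functional needs at least a constant times $\Delta/\ln\Delta$ colors.

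*MSC:* 65F10; 65N55; 05C15

*Keywords:* Space decomposition methods; Colorings; Schwarz methods; Red–black ordering; Property A; Block SOR

## 1. Introduction

We study the colorings which are used in parallel space decomposition methods for the problem

$$\min_{x\in\mathbf R^n} f(x), \tag{1.1}$$

with $f$ smooth and strongly convex. Most of the paper concerns the *quadratic functional*

$$f(x)=\tfrac12x^{\mathrm T}Ax-b^{\mathrm T}x, \tag{1.2}$$

where $A$ is sparse and *symmetric positive definite* (SPD).

Frommer and Renaut [8] say that a set of subspaces represents a *color* if the corrections computed independently in these subspaces always add up to the optimal correction in their sum. With $m_c$ colors, a multiplicative sweep takes $m_c$ parallel stages, and the additive method for (1.2) converges for damping factors in $(0,2/m_c)$. In the classical and in the recent Schwarz theory, $m_c$ is obtained by coloring subdomains, see [2,18,19], e.g. On a triangulated grid in $d$ dimensions this takes at least $d+1$ colors for topological reasons. The definition in [8], however, allows arbitrary subspaces. This suggests a question which we have not found in the literature: *how many colors are needed if the subspaces are only required to have small supports?*

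For quadratic functionals on meshes the answer is two, in every dimension. Moreover, two colors can match the contraction number of any given local multiplicative Schwarz method, at the price of supports which are larger by a constant factor. A coarse space can be absorbed into one of the two colors. Young's theory of optimal relaxation [20] thus becomes available for matrices which are far from being consistently ordered. Already the nine-point Laplacian otherwise calls for a separate analysis [1]. We complement this by two lower bounds, one for nonquadratic functionals and one for graphs of large girth.

Our construction combines known ideas. Making vectors orthogonal by adding components in auxiliary directions is the principle of Naimark's dilation. It was used for compactly supported scaling functions in [6], and the vectors to which we apply it form the auxiliary sequence of the Kaczmarz method [11,15]. The geometric hypothesis, and the way we cut the mesh, come from [4]. The closest analogue we know is in operator algebras: in their study of nuclear dimension, Guo, Li, Zhang and Zhu [10] construct "twisted partitions of unity" with just two functions on coarsely amenable spaces. That is an approximation property, whereas a color requires exact orthogonality in the energy inner product. Our bounds on the supports are also independent of the entries and of the condition number of $A$.

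Section 2 introduces local decompositions. Section 3 contains the main theorem and its consequences, and Sections 4 and 5 contain the lower bounds. Some auxiliary results are deferred to the appendix.

## 2. Local space decompositions

Let $V=\mathbf R^n$, and call the elements of $J=\{1,\dots,n\}$ *nodes*. The *graph of $A$* joins $\mu\ne\nu$ if $a_{\mu\nu}\neq0$. We fix a pseudometric on $J$ such that

$$a_{\mu\nu}\ne0\ \Rightarrow\ \operatorname{dist}(\mu,\nu)\le1, \tag{2.1}$$

and write $N_\rho(S)$ for the set of nodes within distance $\rho$ of $S\subseteq J$. The support of a subspace is the union of the supports of its elements. A vector or subspace is *$r$-local* if its support has diameter at most $r$. A *space decomposition* is a family of nontrivial subspaces which span $V$. The sum need not be direct.

Unless stated otherwise, orthogonality and norms refer to $\langle x,y\rangle=x^{\mathrm T}Ay$. The orthogonal projection onto a subspace $W$ is $T_W$.

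**Definition 2.1** (Frommer and Renaut [8, Definition 3.6]). The subspaces $W_1,\dots,W_k$ *represent a color* if, for every $x\in V$, the minimizers $y_i(x)$ of $f(x+\cdot)$ on $W_i$ add up to the minimizer of $f(x+\cdot)$ on $W=\sum_iW_i$. A *coloring* of a space decomposition is a partition of it into colors.

For (1.2) we have $y_i(x)=T_{W_i}(A^{-1}b-x)$. The condition then reads $\sum_iT_{W_i}=T_W$, which holds if and only if the $W_i$ are mutually orthogonal.

One color is not enough in general. It would provide an orthonormal basis of $r$-local vectors $u_i$, so that the entries of $A^{-1}=\sum_iu_iu_i^{\mathrm T}$ would vanish beyond distance $r$. But the inverse of an irreducible Stieltjes matrix has no zero entry.

The geometry enters through the following quantitative form of uniform local amenability [4].

**Definition 2.2.** For $\rho>0$ and $0<\varepsilon\le1$, let $s(\rho,\varepsilon)$ be the least $s$ such that every nonempty $S\subseteq J$ has a nonempty subset $F$ with

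$$\operatorname{diam}F\le s,\qquad |N_\rho(F)\cap S|\le(1+\varepsilon)|F|. \tag{2.2}$$

Standard averaging arguments bound this quantity independently of $n$.

**Lemma 2.3.**

(i) *If the nodes are points of $\mathbf R^d$, not necessarily distinct, and distances are measured in the maximum norm, then $s(\rho,\varepsilon)\le3d\rho/\varepsilon$.*

(ii) *Let distances be measured in a graph with degrees at most $\Delta$. Assume that, for each $\delta>0$, every induced subgraph can be split into components of at most $\kappa(\delta)$ vertices by deleting at most a fraction $\delta$ of its vertices. Then $s(\rho,\varepsilon)\le\kappa(\varepsilon/(2D^2))$, where $D=(\Delta+1)^\rho$.*

**Proof.** For (i) put $L=3d\rho/\varepsilon$, $Q_y=y+[0,L]^d$ and $Q_y^+=y+[-\rho,L+\rho]^d$. Then

$$\int|Q_y^+\cap S|\,\mathrm dy=(1+2\rho/L)^d\int|Q_y\cap S|\,\mathrm dy,$$

and $(1+2\rho/L)^d\le \mathrm e^{2\varepsilon/3}\le1+\varepsilon$. Hence some nonempty $F=Q_y\cap S$ satisfies (2.2).

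For (ii) note that balls of radius $\rho$ have at most $D$ nodes. Apply the hypothesis with $\delta=\varepsilon/(2D^2)$ to the subgraph induced by $N_\rho(S)$, and let $X$ be the deleted set. The set $S'=S\setminus N_\rho(X)$ satisfies $|S'|\ge(1-\varepsilon/2)|S|\ge|S|/(1+\varepsilon)$. Partition $S'$ into its nonempty intersections $F$ with the components. Each $N_\rho(F)$ stays inside the component of $F$, so

$$\sum_F|N_\rho(F)\cap S|\le|S|\le(1+\varepsilon)\sum_F|F|.$$

One of the sets $F$ therefore satisfies (2.2). □

Part (i) covers finite difference and finite element matrices on quasi-uniform meshes, for any order and any number of unknowns per point. Part (ii) covers planar graphs of bounded degree [16], and hence arbitrarily graded planar triangulations of bounded degree.

## 3. Two colors for quadratic functionals

Throughout this section $f$ is the functional (1.2).

### 3.1. An exchange lemma

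A multiplicative sweep removes components from the error one after the other. If each component is stored in an auxiliary direction instead of being discarded, the sweep becomes an orthogonal map, and all stored components can be removed by a single projection.

**Lemma 3.1.** *Let $v_1,\dots,v_K$ be unit vectors. Let $z_1,\dots,z_K$ be orthonormal, with their span $Z$ orthogonal to all $v_k$. Put*

$$w_k=v_k-z_k,\qquad S_kx=x-\langle x,w_k\rangle w_k,\qquad U=S_1S_2\cdots S_K .$$

*Then $U$ is orthogonal. For $u\perp Z$ define*

$$u^0=u,\qquad \tau_k=\langle u^{k-1},v_k\rangle,\qquad u^k=u^{k-1}-\tau_kv_k. \tag{3.1}$$

*Then, for every subspace $V_0$, the space $B=U(Z+V_0)$ satisfies*

$$\|(I-T_B)u\|\le\|(I-T_{V_0})u^K\|. \tag{3.2}$$

**Proof.** Since $\|w_k\|^2=2$, each $S_k$ is a reflection. All $u^k$ are orthogonal to $Z$, so that $\langle u^{k-1}+\sum_{l<k}\tau_lz_l,\,w_k\rangle=\tau_k$. By induction,

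$$S_k\cdots S_1u=u^k+\sum_{l\le k}\tau_lz_l .$$

Thus $U^{-1}u\in u^K+Z$. The distance from $u$ to $B$ therefore equals the distance from $u^K$ to $Z+V_0$, which is at most its distance to $V_0$. □

### 3.2. The main theorem

Let $V=V_0+\sum_{i=1}^mV_i$, where $V_1,\dots,V_m$ are $r$-local and partitioned into $p$ colors. The *coarse space* $V_0$ is arbitrary and may be $\{0\}$. Let $T_j$ be the projection onto the sum of the subspaces of color $j$. One unrelaxed sweep of the multiplicative method has the contraction number

$$q=\|(I-T_{V_0})(I-T_p)\cdots(I-T_1)\|. \tag{3.3}$$

We have $q<1$, because a vector whose norm is preserved is orthogonal to all the subspaces. Put

$$\rho=2p(r+1)+1,\qquad s=s(\rho,1/p),\qquad r'=3\rho+2s. \tag{3.4}$$

**Theorem 3.2** (Reduction to two colors). *There is a space decomposition with at most two colors, red and black, which has the following properties.*

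(i) *The sums $R$ and $B$ of the red and of the black subspaces satisfy*

$$\|(I-T_B)(I-T_R)\|\le q .$$

(ii) *All subspaces are $r'$-local, except possibly one black subspace. That subspace is the image of $V_0$ under a linear map $\Lambda$ with $\operatorname{supp}\Lambda y\subseteq N_{r'}(\operatorname{supp}y)$ for all $y$. In particular, it is absent if $V_0=\{0\}$.*

*In the situation of Lemma 2.3(i) we have $r'\le27dp^2(r+1)$.*

**Proof.** Write $g=r+1$.

*Step 1: The red subspaces.* Start with $J_1=J$. As long as $J_t\ne\emptyset$, choose $F_t\subseteq J_t$ according to (2.2) with $\varepsilon=1/p$, and put

$$D_t=(N_\rho(F_t)\cap J_t)\setminus F_t,\qquad J_{t+1}=J_t\setminus N_\rho(F_t).$$

The sets $F_t$ and $D_t$ together partition $J$. Moreover, $p|D_t|\le|F_t|$, and different $F_t$ are more than $\rho$ apart.

The sets $\Omega_t=N_{pg}(F_t)$ are thus more than $1$ apart. By (2.1) their coordinate subspaces are mutually orthogonal. These are the red subspaces, and their diameters are at most $s+2pg\le r'$. With $\Gamma=J\setminus\bigcup_t\Omega_t$ we have

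$$u\perp R\iff\operatorname{supp}Au\subseteq\Gamma,\qquad\text{and}\qquad N_{pg}(\Gamma)\cap F_t=\emptyset\ \text{ for all }t. \tag{3.5}$$

*Step 2: The active subspaces.* Call a subspace $V_i$ of color $j$ *active* if its support meets $N_{(j-1)g}(\Gamma)$. For $v$ in such a subspace,

$$\operatorname{supp}v\cup\operatorname{supp}Av\subseteq N_{jg}(\Gamma). \tag{3.6}$$

Choose an orthonormal basis in each active subspace, and list all these vectors as $v_1,\dots,v_K$ in the order of their colors.

Let $u\perp R$, and put $u_0=u$ and $u_j=(I-T_j)u_{j-1}$. We claim that $\operatorname{supp}Au_j\subseteq N_{jg}(\Gamma)$. For $j=0$ this follows from (3.5). If it holds for $j-1$, then $u_{j-1}$ is orthogonal to the inactive subspaces of color $j$. Only active subspaces contribute to $T_ju_{j-1}$, and (3.6) gives the claim for $j$. Since the inactive subspaces never contribute, the vector $u^K$ from (3.1) is

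$$u^K=(I-T_p)\cdots(I-T_1)u. \tag{3.7}$$

*Step 3: The auxiliary vectors.* The vectors $v_k$ of one color are linearly independent. A nonzero term in a nonzero maximal minor assigns to them distinct nodes $\nu(k)\in\operatorname{supp}v_k$. Do this for each color. By (3.5) and (3.6), every $\nu(k)$ lies in some $D_t$, and at most $p|D_t|\le|F_t|$ indices $k$ belong to a given $t$.

For these indices we can therefore choose orthonormal vectors $z_k$ supported in $F_t$. Vectors belonging to different $t$ are orthogonal by (2.1). By (3.5) and (3.6), every $z_k$ is orthogonal to every $v_l$. Hence Lemma 3.1 applies. Moreover,

$$Z\subseteq R,\qquad\operatorname{supp}z_k\subseteq N_{\rho+s}(\operatorname{supp}v_k). \tag{3.8}$$

*Step 4: The black subspaces.* For active $V_i$, let $Z_i$ be spanned by the $z_k$ which correspond to the basis of $V_i$. Put $\Lambda=U(I-T_Z)$. The black subspaces are the $UZ_i$ and, if it is nontrivial, $\Lambda V_0$. They are mutually orthogonal because $U$ is orthogonal, and their sum is $B=U(Z+V_0)$.

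If $u\perp R$, then $u\perp Z$, and (3.2), (3.7) and (3.3) give $\|(I-T_B)u\|\le q\|u\|$. This is (i). Since $q<1$, no nonzero vector is orthogonal to $R+B$, so we do have a space decomposition.

*Step 5: Locality.* For $l\ne k$ we have $\langle w_l,w_k\rangle=\langle v_l,v_k\rangle$. Applying $S_K,\dots,S_1$ in turn to a vector $x$ thus gives

$$Ux=x-\sum_k\sigma_kw_k,\qquad\sigma_k=\langle x,w_k\rangle-\sum_{l>k}\sigma_l\langle v_l,v_k\rangle .$$

If $\sigma_k\ne0$, there is an increasing chain of indices from $k$ to some $l$ with $\langle x,w_l\rangle\ne0$, in which consecutive vectors $v$ are not orthogonal. The colors increase strictly along this chain, so it has at most $p$ members. By (2.1) and (3.8),

$$\operatorname{supp}w_k\subseteq N_\ell(\operatorname{supp}v_l),\qquad \ell=(p-1)g+\rho+s. \tag{3.9}$$

If $x\in Z_i$, then $\langle x,w_l\rangle\ne0$ implies $v_l\in V_i$. Hence $UZ_i$ is supported in $N_\ell(\operatorname{supp}V_i)$, whose diameter is at most $r+2\ell\le r'$.

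If $x=(I-T_Z)y$, then $x$ is supported in $N_{s+1}(\operatorname{supp}y)$, and $\langle x,w_l\rangle=\langle y,v_l\rangle$. This number vanishes unless $\operatorname{supp}v_l\subseteq N_g(\operatorname{supp}y)$. Since $\ell+g\le r'$, (3.9) completes the proof of (ii).

Finally, Lemma 2.3(i) gives $s\le3dp\rho$. Together with $\rho\le3pg$ this yields $r'\le27dp^2g$. □

For the standard two-level overlapping Schwarz method on quasi-uniform meshes, with overlap proportional to the subdomain diameter $H$, the number $p$ is bounded and $q$ is bounded away from $1$, see [19]. Theorem 3.2 attains the same rate with two colors in all, including the coarse space, and with local subspaces of diameter $O(H)$.

### 3.3. Relaxation and Property A

**Corollary 3.3.** *For the decomposition of Theorem 3.2 the following hold.*

(i) *The additive Schwarz operator $T_R+T_B$ has its spectrum in $[1-q,2]$.*

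(ii) *With $\omega=2/(1+\sqrt{1-q^2})$, the iteration matrix $(I-\omega T_B)(I-\omega T_R)$ of the relaxed multiplicative method has spectral radius at most*

$$\omega-1=\frac{1-\sqrt{1-q^2}}{1+\sqrt{1-q^2}} .$$

**Proof.** Use the invariant lines and planes of Lemma A.1. On a line, $T_R+T_B$ is $1$ or $2$, and the iteration matrix is $1-\omega$ or $(1-\omega)^2$. On a plane with angle $\theta$ we have $\cos\theta\le q$, and $T_R+T_B$ has the eigenvalues $1\pm\cos\theta$. The iteration matrix there has determinant $(\omega-1)^2$ and trace $\omega^2\cos^2\theta-2(\omega-1)$. Since $\omega^2q^2=4(\omega-1)$, the trace is at most $2(\omega-1)$ in modulus. Both eigenvalues therefore have modulus $\omega-1$. □

The computation in (ii) is the classical one, see [20] and, for general pairs of subspaces, [7]. What is new is that it applies with the contraction number $q$ of an arbitrary local multicolor method.

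The sum $R+B$ in Theorem 3.2 need not be direct. A variant of the construction gives a basis.

**Corollary 3.4** (Property A in a local basis). *Assume that the graph of $A$ has a proper vertex coloring with $p$ colors. Let $\lambda$ be the smallest eigenvalue of $\operatorname{diag}(A)^{-1}A$, and let $r'$ be given by (3.4) with $r=0$. Then there is a nonsingular matrix $X$ with $r'$-local columns such that*

$$X^{\mathrm T}AX=\begin{pmatrix}I&C\\C^{\mathrm T}&I\end{pmatrix},\qquad\|C\|_2^2\le1-\frac{\lambda}{p^2}.$$

**Proof.** Carry out Step 1 with $r=0$. Take for $v_1,\dots,v_K$ only the vectors $e_\nu/\sqrt{a_{\nu\nu}}$ with $\nu\in\Gamma$, ordered by color. Steps 3 and 5 apply unchanged. They give orthonormal $r'$-local vectors $Uz_k$, which span a space $B$ of dimension $|\Gamma|=n-\dim R$.

Let $u\perp R$. In (3.1) we have $\|u^K\|^2=\|u\|^2-\|\tau\|_2^2$ and $L\tau=(\langle u,v_k\rangle)_k$, where $L$ is the lower triangular part, with diagonal, of the Gram matrix of the $v_k$. Partitioned by colors, $L$ has $p\times p$ blocks of norm at most $1$, so $\|L\|_2\le p$. As $Au$ is supported in $\Gamma$,

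$$p^2\|\tau\|_2^2\ge\sum_k\langle u,v_k\rangle^2=(Au)^{\mathrm T}\operatorname{diag}(A)^{-1}Au\ge\lambda\|u\|^2 .$$

Lemma 3.1 now gives $\|(I-T_B)(I-T_R)\|^2\le1-\lambda/p^2$. Hence $R+B=V$, and the sum is direct by counting dimensions. Let $X$ consist of orthonormal bases of the red subspaces, followed by the $Uz_k$. Then $\|C\|_2=\|T_BT_R\|$, and Lemma A.1 finishes the proof. □

These are structural results. The black subspaces depend on $A$, and we have not optimized the constants. We do not claim a saving in arithmetic work over Krylov acceleration of the original method.

## 4. Nonquadratic functionals

By [8, Lemma 3.7], subspaces which are mutually orthogonal with respect to every Hessian $H(x)$ represent a color. We now show that a small perturbation of a quadratic functional can destroy all colors except those which are explained by sparsity.

**Theorem 4.1.** *Let $A$ be SPD with graph $G$, and let $\eta>0$. There is a strongly convex $f\in C^\infty(V)$ whose Hessians have their graphs contained in $G$ and satisfy $\|H(x)-A\|_2\le\eta$ for all $x$, and which has the following property. Subspaces represent a color for $f$ if and only if their supports are pairwise disjoint and not joined by edges of $G$.*

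**Proof.** Let $\ell_1,\ell_2,\dots$ enumerate the linear forms $x_\nu$ for the nodes and $x_\mu-x_\nu$ for the edges of $G$. Choose smooth functions $\varphi_e$ of compact support with $\varphi_e'(t)=t^{e+1}$ near $0$, and put

$$f(x)=\tfrac12x^{\mathrm T}Ax+\eta'\sum_e\varphi_e(\ell_e(x)).$$

For small $\eta'>0$ this functional is strongly convex and its Hessians are as required. Its minimizer is $0$, and $H(0)=A$. The condition on the supports is sufficient by [8, Lemma 3.7].

Conversely, let $W_1,\dots,W_k$ represent a color, and let $W$ be their sum. For $x\in W$ the minimizer of $f$ on $x+W$ is $0$, so

$$\sum_iy_i(x)=-x. \tag{4.1}$$

By the implicit function theorem, $y_i$ is differentiable at $0$ with derivative $-T_{W_i}$. Hence $\sum_iT_{W_i}=I$ on $W$. For $w\in W_j$ we get $\|w\|^2=\sum_i\|T_{W_i}w\|^2$, so $T_{W_i}w=0$ for $i\ne j$. In particular, the sum of the $W_i$ is direct.

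Now let $i\ne j$, $u\in W_i$ and $w\in W_j$. By directness, (4.1) gives $y_i(tw)=0$ for all $t$. For small $t$ this implies

$$0=\nabla f(tw)\,u=t\,w^{\mathrm T}Au+\eta'\sum_et^{e+1}\ell_e(w)^{e+1}\ell_e(u).$$

Comparing powers of $t$ we obtain $\ell_e(w)\ell_e(u)=0$ for every $e$. The forms $x_\nu$ show that the supports of $W_i$ and $W_j$ are disjoint. If an edge joined $\mu\in\operatorname{supp}u$ to $\nu\in\operatorname{supp}w$, its form would give $\ell_e(w)\ell_e(u)=-u_\mu w_\nu\ne0$. □

Let $G_{L,d}$ be the triangulated grid on $\{1,\dots,L\}^d$, in which distinct nodes are adjacent if their difference lies in $\pm\{0,1\}^d$. We measure distances in the maximum norm.

**Corollary 4.2.** *Let $A$ be SPD with graph $G_{L,d}$, and let $r<L-1$. Every coloring of an $r$-local space decomposition has at least $d+1$ colors in each of the following cases:*

(i) *$f$ is the functional (1.2), and the subspaces are coordinate subspaces;*

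(ii) *$f$ is the functional of Theorem 4.1, and the subspaces are arbitrary.*

**Proof.** In both cases the supports within one color are disjoint and nonadjacent. Give each node the color of some subspace whose support contains it. A connected monochromatic set then lies in a single support. By the $d$-dimensional Hex theorem [9], any assignment of at most $d$ colors to the nodes has a connected monochromatic set which meets two opposite faces. Such a set has diameter $L-1>r$. □

The bound is attained for $r\ge d-1$. For $j=0,\dots,d$, the nodes with no coordinate congruent to $j$ modulo $d+1$ form nonadjacent boxes, and these $d+1$ families cover the grid. Applying Theorem 3.2 to them gives, for (1.2), two colors with $r'\le27d^2(d+1)^2$. For supports of this size on a large grid, the number $d+1$ is therefore optimal for the perturbed functional, while two colors suffice for the quadratic one.

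## 5. Graphs of large girth

It remains to see whether sparsity alone implies a result like Theorem 3.2. In this section distances are measured in the graph $G$ of $A$, and $r\ge0$ is an integer. Let $\beta(G)$ be the largest $t$ for which $G$ has two disjoint sets of $t$ vertices with no edge between them.

**Theorem 5.1** (Dimension of a color). *Let $A$ be SPD, and let its graph $G$ be connected with girth at least $6r+4$. If $r$-local subspaces represent a color for (1.2), then their sum has dimension at most $3\beta(G)+2$.*

The proof takes place on the universal covering tree $\mathcal T$ of $G$. We may assume $n\ge2$. The covering group $\Phi$ is free and acts freely on the vertices and edge midpoints of $\mathcal T$. Let $M$ be the space of finitely supported real functions on the vertices of $\mathcal T$, with unit vectors $e_w$ and Euclidean inner product $(\cdot,\cdot)$. It is a free module of rank $n$ over the group algebra $\mathbf R[\Phi]$. The matrix $A$ lifts to an operator $\tilde A$ on $M$ which commutes with $\Phi$, and we put $a_w=\tilde Ae_w$.

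The *radius* of a vector in $M$ is half the diameter of its support. A *$\rho$-center* is a vertex if $\rho$ is an integer, and an edge midpoint if $\rho$ is half an odd integer. A vector of radius at most $\rho$ is supported in the ball $B(c,\rho)$ around some $\rho$-center $c$. For a nonzero vector of radius exactly $\rho$, this center is unique.

We will shorten generators of $M$ by means of Lemma A.2, which is a form of Hog-Angeloni's division algorithm [13], see also [3]. The final count resembles the lower bounds for zero forcing sets in [14].

**Proof.** Let $b_1,\dots,b_k$ be an orthonormal basis of the sum, consisting of $r$-local vectors.

*Step 1: The $a_w$ and the translates of $n-k$ further vectors span $M$.* Choose a base point in the support of each $b_i$. Lift $b_i$ to a vector $\tilde b_i$ supported within distance $r$ of a lift of that point. By the girth assumption, balls of radius $3r+1$ in $\mathcal T$ are mapped isomorphically onto induced subgraphs of $G$. If the supports of $\tilde A\tilde b_i$ and $\gamma\tilde b_j$ meet, then both lie in the ball of this radius around the base point of $\tilde b_i$. In that case $(\tilde A\tilde b_i,\gamma\tilde b_j)=b_i^{\mathrm T}Ab_j$, and $i=j$ forces $\gamma=1$.

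Consequently, the module homomorphism

$$\Psi:M\to\mathbf R[\Phi]^k,\qquad(\Psi x)_j=\sum_{\gamma\in\Phi}(x,\gamma\tilde b_j)\,\gamma,$$

maps $\tilde A\tilde b_1,\dots,\tilde A\tilde b_k$ to the standard basis. Hence $M=\ker\Psi+\tilde AM$ and $M\cong\ker\Psi\oplus\mathbf R[\Phi]^k$. Finitely generated projective modules over the group algebra of a free group are free [5]. So $\ker\Psi$ is free, and tensoring with the trivial module $\mathbf R$ shows that its rank is $n-k$.

*Step 2: Shortening the generators.* Call a vector *short* if its radius is at most $\frac12$. For a finite list $\mathcal S$ in $M$, let $N(\mathcal S)$ be the span of the translates of its short members. For $X\subseteq J$, call $(X,\mathcal S)$ *admissible* if

(a) $\mathcal S$ has at most $n-k+|X|$ members;

(b) the translates of the members of $\mathcal S$, together with all $a_w$, span $M$;

(c) $a_w\in N(\mathcal S)$ for every $w$ lying over $X$.

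We claim that admissible pairs exist for every size $|X|\le n$. Step 1 settles $X=\emptyset$. Let $(X,\mathcal S)$ be admissible with $|X|<n$. For this $X$, choose $\mathcal S$ so as to minimize the sum of $1+2\cdot\text{radius}$ over its members. Let $\rho$ be the maximum of $1$ and the radii of the members. Define $N$ and $L_c$ as follows.

- $N$ is spanned by the translates of the members of radius less than $\rho$ and, if $\rho>1$, by all $a_w$.
- For a $\rho$-center $c$, the space $L_c$ is spanned by the translates of members which have radius $\rho$ and center $c$ and, if $\rho=1$, by $a_c$.

By (b), $N+\sum_cL_c=M$. If $N=M$, then $\rho=1$, since otherwise the members of radius $\rho$ could be dropped. Then $N(\mathcal S)=M$, and any node can be added to $X$.

If $N\ne M$, Lemma A.2 provides a center $c$, a vector $y\in L_c\setminus N$ and a vector $y'$ of radius less than $\rho$ with $y-y'\in N$. Write $y$ as a combination of the generators of $L_c$. Each member of $\mathcal S$ contributes at most one translate, because $\Phi$ acts freely on the centers. If a member occurred with a nonzero coefficient, replacing it by $y'$ would preserve (a)–(c) and contradict minimality. Hence $\rho=1$, and $y$ is a nonzero multiple of $a_c$. As $a_c\notin N=N(\mathcal S)$, the node below $c$ is not in $X$. Adding this node to $X$ and $y'$ to $\mathcal S$ gives an admissible pair. This proves the claim.

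*Step 3: Counting.* Take an admissible pair with $|X|=t=\lfloor k/3\rfloor$. Let $J_0$ consist of the nodes whose lifts $w$ satisfy $e_w\in N(\mathcal S)$, and put $J_1=J\setminus J_0$. A nonzero short member either is supported over $J_0$, or has two nonzero entries, both over $J_1$.

The translates of the members of the first kind span all vectors supported over $J_0$. Summing over the fibers of the covering shows that there are at least $|J_0|$ such members. By (a), at most $|J_1|-k+t$ members are of the second kind. Mark the edges of $G$ over which they lie.

Every edge joining $\mu\in X$ to $\nu\in J_1$ is marked. Suppose not, and cut $\mathcal T$ at a lift $\tilde\mu\tilde\nu$ of this edge. Every translate of a short member lies on one side of the cut, so restriction to the side of $\tilde\nu$ maps $N(\mathcal S)$ into itself. By (c) we have $a_{\tilde\mu}\in N(\mathcal S)$, and its restriction is $a_{\mu\nu}e_{\tilde\nu}\neq0$. This contradicts $\nu\in J_1$.

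Hence at most $|J_1|-k+t$ nodes of $J_1\setminus X$ have a neighbor in $X$. The number of those without such a neighbor is at least

$$(|J_1|-t)-(|J_1|-k+t)=k-2t\ge t .$$

Therefore $t\le\beta(G)$, i.e. $k\le3\beta(G)+2$. □

Since the dimensions of the colors add up to at least $n$, Lemma A.3 gives the following.

**Corollary 5.2.** *For every integer $\Delta\ge3$ and every $r$ there is a triangle-free graph $G$ with degrees at most $\Delta$ such that, for every SPD matrix with graph $G$, every coloring of an $r$-local space decomposition has at least $\Delta/(110\ln\Delta)$ colors.*

By Johansson's theorem, see [17], triangle-free graphs have vertex colorings with $O(\Delta/\ln\Delta)$ colors. On these graphs, general local subspaces thus improve on single coordinates by at most a constant factor. We do not know a characterization of the classes of graphs for which two colors always suffice.

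## Appendix A. Auxiliary results

**Lemma A.1** (Two subspaces, see Halmos [12]). *Let $R+B=V$. Then $V$ is an orthogonal sum of lines and planes which are invariant under $T_R$ and $T_B$. Each line lies in $R$ or in $B$. On each plane, $T_R$ and $T_B$ project onto two lines which form an angle $\theta\in(0,\pi/2)$. The norm $\|(I-T_B)(I-T_R)\|$ is the largest of the numbers $\cos\theta$, or $0$ if there are no planes. If $R\cap B=\{0\}$, it equals $\|T_BT_R\|$.*

The next lemma uses the notation of Section 5.

**Lemma A.2** (Division on a tree). *Let $\rho\in\{1,\frac32,2,\dots\}$, and let $N\ne M$ be a subspace spanned by vectors of radius less than $\rho$. For each $\rho$-center $c$, let $L_c$ be a subspace supported in $B(c,\rho)$, and assume $N+\sum_cL_c=M$. Then there are a center $c$, a vector $y\in L_c\setminus N$ and a vector $y'$ of radius less than $\rho$ with $y-y'\in N$.*

**Proof.** Put $K_c=L_c+\{x\in N:\operatorname{supp}x\subseteq B(c,\rho)\}$, so that $M=\sum_cK_c$. Suppose that the assertion fails. Then every vector of radius less than $\rho$ in any $K_c$ belongs to $N$.

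Choose $e_v\notin N$ and a $\rho$-center $o$ with $v\in B(o,\rho)$. Among the finite representations $e_v=\sum_cx_c$ with $x_c\in K_c$, take one which minimizes the integer $\sum_{x_c\ne0}\operatorname{dist}(c,o)$. Let $c$ be farthest from $o$ with $x_c\ne0$. Then $c\neq o$, since otherwise $e_v\in K_o$ and so $e_v\in N$. Let $c'$ and $c''$ be the points at distances $\frac12$ and $1$ from $c$ on the path to $o$.

A vertex $w\in B(c,\rho)\setminus B(c',\rho-\frac12)$ satisfies $\operatorname{dist}(w,o)=\rho+\operatorname{dist}(c,o)$. In particular $w\ne v$. If $x_{\bar c}(w)\neq0$, then

$$\operatorname{dist}(w,o)\le\operatorname{dist}(w,\bar c)+\operatorname{dist}(\bar c,o)\le\rho+\operatorname{dist}(c,o).$$

Equality holds throughout, so $\bar c$ is the point at distance $\rho$ from $w$ on the path to $o$, i.e. $\bar c=c$. Hence $x_c(w)=e_v(w)=0$.

Thus $x_c$ is supported in $B(c',\rho-\frac12)\subseteq B(c'',\rho)$. Its radius is less than $\rho$, so $x_c\in N$, and therefore $x_c\in K_{c''}$. Moving this term from $c$ to $c''$ contradicts minimality. □

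The last lemma follows from Erdős's deletion argument.

**Lemma A.3.** *For all integers $\Delta\ge3$ and $g\ge4$ there is a connected graph $G$, on $n$ vertices say, with degrees at most $\Delta$, girth at least $g$, and*

$$\left\lceil\frac{n}{3\beta(G)+2}\right\rceil\ge\frac{\Delta}{110\ln\Delta}.$$

**Proof.** We may assume $\Delta>110\ln\Delta$. For large $m$, take a random graph on $m$ vertices with edge probability $\Delta/(4m)$, and put $t=\lceil12m\ln\Delta/\Delta\rceil\le m/6$. The expected number of pairs of disjoint $t$-sets with no edge between them is at most

$$(\mathrm em/t)^{2t}\exp\bigl(-\Delta t^2/(4m)\bigr)\le\Delta^{2t}\Delta^{-3t},$$

which tends to $0$. The expected number of cycles shorter than $g$ is bounded independently of $m$. The expected number of vertices of degree greater than $\Delta$ is at most $m/4$, so with probability at least $\frac14$ there are at most $m/3$ of them.

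Delete these vertices and one vertex from each short cycle. With positive probability we obtain a graph with at least $m/2\ge3t$ vertices, the required degrees and girth, and $\beta<t$. One of its components has at least $t$ vertices, since otherwise the components could be grouped into two sets of size at least $t$. Fewer than $t$ vertices lie outside this component. Taking it as $G$, we have $n\ge m/3$ and

$$\frac{n}{3\beta(G)+2}\ge\frac{m}{9t}\ge\frac{\Delta}{110\ln\Delta}$$

for $m$ large enough. □
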